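# How Many Comparisons Reveal a Single-peaked Axis? Tight Bounds for One and Two Comparisons per Voter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random voters are needed to recover the unknown axis of single-peaked preferences over $m$ candidates when each voter answers very few pairwise comparisons. For one comparison per voter and error probability $\delta$, Kraiczy and Elkind (2022) proved upper bounds of $O(m^3\log\frac m\delta)$ for the uniform distribution and $O(m^4\log\frac m\delta)$ for the random peak distribution. We determine the optimal rates for large $m$ and all $\delta\le 1/4$. They are $\Theta(m\log\frac m\delta)$ and $\Theta(m^2\log\frac1\delta)$, respectively, for adaptive learners, and $\Theta(m^{5/2}\log\frac m\delta)$ and $\Theta(m^3\log\frac m\delta)$ for non-adaptive learners.

We also answer, for adaptive learners, their question about a constant number of comparisons per voter. Two comparisons identify the axis with certainty under every distribution for which entire votes do. If each wrong axis is contradicted by a random vote with probability at least $\gamma>0$, then $O(m\log m+m/\gamma)$ voters suffice in expectation, with no knowledge of the distribution or of $\gamma$. In the worst case over such distributions, no constant number of comparisons gives a better rate.

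## 1. Introduction

A newspaper wants to print a diagram that places the candidates in an election on a line. Its readers' preferences are single-peaked, so a handful of complete rankings would probably settle the matter. Unfortunately, no visitor to its website will fill in a complete ranking. A visitor may click on the better of two names, and a patient visitor may do so twice. How many visitors does the editor need? Should she adapt the questions to the earlier answers? Is the second click worth asking for?

Kraiczy and Elkind (2022) showed that, under two standard distributions, a constant expected number of entire votes identifies the axis. For one comparison per voter they gave polynomial upper bounds, but no lower bounds. They also observed that single comparisons can never establish the axis with certainty, and asked what happens with a small constant number of comparisons per voter.

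### 1.1. Our Contribution

We first show exactly how far their two upper bounds can be improved (Theorem 3.1). Throughout the paper, $m$ exceeds an absolute constant and $0<\delta\le1/4$.

| One comparison per voter | Uniform | Random peak |
|---|---|---|
| Kraiczy and Elkind (2022) | $O(m^3\log\frac m\delta)$ | $O(m^4\log\frac m\delta)$ |
| Non-adaptive learner | $\Theta(m^{5/2}\log\frac m\delta)$ | $\Theta(m^3\log\frac m\delta)$ |
| Adaptive learner | $\Theta(m\log\frac m\delta)$ | $\Theta(m^2\log\frac1\delta)$ |

The two distributions have the same sample complexity for entire votes, but here they are polynomially separated. All four rates are governed by the width of the region in which most peaks lie.

We then consider arbitrary, unknown distributions, for which one comparison per voter may reveal nothing. We show that two adaptively chosen comparisons per voter identify the axis with certainty after $O(m\log m+m/\gamma)$ voters in expectation (Theorem 4.2). Here $\gamma$ is the *spread* of the distribution, which is positive exactly when entire votes can identify the axis. We prove a matching worst-case lower bound for every constant number of comparisons (Theorem 4.3).

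In particular, if $n$ entire votes identify the axis with probability $1/2$, then $O(m\log m+nm)$ voters who answer two questions each suffice in expectation. For the random peak distribution at constant error probability, the second question reduces the adaptive complexity from $\Theta(m^2)$ to $\Theta(m\log m)$. For the uniform distribution the rate stays the same, but the answer becomes certain.

### 1.2. Related Work

The closest results are Theorems 5.2 and 5.3 of Kraiczy and Elkind (2022), and we know of no later improvement. Conitzer (2009) elicits $n$ votes that are single-peaked on an unknown axis using $O(m\log m+nm)$ comparisons, but questions each voter at length. Smeulders et al. (2014) and Spanjaard and Weng (2016) study which pairwise data are compatible with single-peakedness; monotonicity properties such as (1) below are familiar from that literature. Ouaguenouni et al. (2026) show that, when the axis is known, pairwise probabilities determine the choice probabilities from all subsets. Ge et al. (2026) separate one comparison per voter from two in a different model, with linear utilities and known candidate embeddings.

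Active seriation (Cheshire & Issartel, 2026) recovers an order from noisy similarities rather than preferences. Daskalakis et al. (2011) sort partial orders of bounded width using an oracle that reports incomparability. We also sort two chains, but our oracle may consistently order two incomparable elements.

We borrow two techniques. Our search procedure is a variant of the backtracking searches of Feige et al. (1994) and Karp and Kleinberg (2007). In Lemma 4.4 we use multiplicative weights to solve a symmetric game (Grigoriadis & Khachiyan, 1995; Freund & Schapire, 1999), as Dudík et al. (2015) do for pairwise preferences.

## 2. Preliminaries

### 2.1. Single-peaked Preferences

Let the axis be $a_1\lhd\dots\lhd a_m$. We do not distinguish an axis from its reverse. A vote is *single-peaked* on $\lhd$ if each of its *prefixes* (its sets of top $k$ candidates) is an interval of $\lhd$. Equivalently, it never ranks the middle candidate of a triple last among the three. A single vote is single-peaked on $2^{m-2}$ axes.

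Let $\mathcal D$ be a distribution over votes single-peaked on $\lhd$. Write $p(x,y)=\mathbb P(x\succ y)$, with $p(x,x)=1/2$. If $y$ lies between $x$ and $z$, then $z$ is last among the three exactly when $x\succ z$, and

$$p(x,y)\le p(x,z)\le p(y,z).\tag{1}$$

The *uniform distribution* $\mathcal U$ fills a vote from the bottom, each time taking the leftmost or rightmost remaining candidate with equal probability (Walsh, 2015). The *random peak distribution* $\mathcal{RP}$ picks the top candidate uniformly and then extends the prefix to the left or right, with equal probability whenever both are possible (Conitzer, 2009).

Define the *spread* of $\mathcal D$ by

$$\gamma(\mathcal D)=\min\{\mathbb P(I\text{ is not a prefix}) : I\text{ an interval},\ 2\le|I|\le m-1\}.$$

Intervals of size $m-1$ show that $\gamma(\mathcal D)\le1/2$.

**Lemma 2.1** (Doignon & Falmagne, 1994). *A nonempty set of votes single-peaked on $\lhd$ is single-peaked on no other axis if and only if the votes have no common prefix of size between $2$ and $m-1$.*

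Reversing an interval that is a prefix of a vote keeps that vote single-peaked. Together with Lemma 2.1, this shows that $\gamma=\gamma(\mathcal D)$ is the minimum, over wrong axes, of the probability that a vote contradicts the axis. Also, $n$ entire votes fail to identify $\lhd$ with probability between $(1-\gamma)^n$ and $m(1-\gamma)^{n-1}$.

**Lemma 2.2.** *Let $I=\{a_l,\dots,a_r\}$ with $l<r$. Then*

$$\mathbb P(I\text{ is not a prefix})=p(a_{l-1},a_r)+p(a_{r+1},a_l),$$

*where a term involving $a_0$ or $a_{m+1}$ is zero.*

*Proof.* Either event on the right prevents $I$ from being a prefix. They are disjoint, since $a_{l-1}\succ a_r$ forces $a_l\succ a_r\succ a_{r+1}$. Conversely, if $I$ is not a prefix, some $y\notin I$ beats the lowest member of $I$. That member is an endpoint, say $a_r$. Then $y$ lies to the left of $I$, as otherwise $a_r$ would be last among $a_l,a_r,y$. Hence $a_{l-1}\succ a_r$. ∎

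### 2.2. Learning From Comparisons

A learner meets independent voters drawn from $\mathcal D$, one at a time, and asks each at most $c$ comparisons. It is *adaptive* if its questions may depend on earlier answers. Otherwise it is *non-adaptive*; its questions may still be random.

It *learns* the axis with $n$ voters and error $\delta$ if, for every axis, it uses at most $n$ voters and is correct with probability at least $1-\delta$. It *identifies* the axis if it stops only when there is exactly one axis on which every voter's answers extend to a single-peaked vote.

Once its random choices are fixed, a learner has at most $2^{cn}$ possible outputs, whereas there are $m!/2$ axes. Averaging over the axes shows that learning with error $1/4$ requires

$$n=\Omega(m\log m/c).\tag{2}$$

By Hoeffding's inequality, $O(\varepsilon^{-2}\log m)$ samples estimate a probability within $\varepsilon$, except with probability $m^{-11}$. Estimates have this confidence unless we say otherwise. The following tool is proved in Appendix A.

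**Lemma 2.3.** *Fix constants $0<\alpha<\beta<1/2$. Consider coins with arbitrary heads probabilities $p_1,\dots,p_n$, where $n\le m$, and put $p_0=0$, $p_{n+1}=1$. There is a procedure $\mathrm{Search}(\alpha,\beta)$ that reports one of the following:*

- *a* tie*: an index $i$ with $p_i\in[\alpha,1-\alpha]$;*
- *a* crossing*: an index $i$ with $p_i<\beta$ and $p_{i+1}>1-\beta$.*

*It makes independent attempts until one produces a report. Each attempt uses $O(\log m)$ flips, produces a report with probability $\Omega(1)$, and produces a false report with probability at most $m^{-10}$.*

## 3. Learning From One Comparison

In this section $c=1$, and the learner knows whether the distribution is $\mathcal U$ or $\mathcal{RP}$. Put $w=\sqrt m$ for $\mathcal U$ and $w=m$ for $\mathcal{RP}$.

**Theorem 3.1.** *For either distribution, the number of voters needed to learn the axis with error $\delta$ is*

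$$\Theta\big(m\log m+w^2\log\tfrac1\delta\big)\ \text{ adaptively},\qquad \Theta\big(m^2w\log\tfrac m\delta\big)\ \text{ non-adaptively}.$$

### 3.1. Comparison Probabilities

Let $\xi(a_i)=i-\frac{m+1}2$. For $i<j$ put $s=\xi(a_i)+\xi(a_j)$ and $N=m-j+i$. Let $S_N$ be a sum of $N$ independent uniform signs. Then

$$p(a_i,a_j)=\tfrac12+\tfrac{s}{2m}\ \text{ under }\mathcal{RP},\qquad p(a_i,a_j)=\mathbb P(S_N<s)\ \text{ under }\mathcal U.\tag{3}$$

Both calculations appear in Appendix D of Kraiczy and Elkind (2022). Under $\mathcal{RP}$, a peak at or left of $a_i$ favors $a_i$, a peak at or right of $a_j$ favors $a_j$, and the peaks in between split evenly by symmetry. Under $\mathcal U$, the first $N$ steps place exactly one of the two candidates, and it is $a_j$ precisely when at most $i-1$ steps take the leftmost candidate. Note that $|s|<N$, and that $s$ and $N$ have different parities.

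We record two consequences of (3). First, $p(x,y)>1/2$ exactly when $|\xi(x)|<|\xi(y)|$, and

$$|p(x,y)-\tfrac12|=\Omega\big(\min\{1,|\xi(x)+\xi(y)|/w\}\big).\tag{4}$$

Indeed, under $\mathcal U$ the left side is $\frac12\mathbb P(|S_N|<|s|)$, and each attainable value of $S_N$ in $[-\sqrt N,\sqrt N]$ has probability $\Omega(N^{-1/2})$. Second, for $i+1<j$,

$$p(a_{i+1},a_j)-p(a_i,a_j)=\tfrac1{2m}\ \text{ under }\mathcal{RP},\qquad =\tfrac12\mathbb P(S_N=s+1)\ \text{ under }\mathcal U.\tag{5}$$

### 3.2. Lower Bounds

Let $\lhd_i$ be the axis obtained by exchanging $a_i$ and $a_{i+1}$. For a pair $e$ of candidates, consider the laws of the answer to $e$ under $\lhd$ and under $\lhd_i$. Let $d_i(e)$ be the sum of the two Kullback–Leibler divergences between them. The next lemma, proved in Appendix B, says that exchanges near the center are hard to detect.

**Lemma 3.2.** *If $|i-m/2|\le\sqrt w$, then $\sum_e d_i(e)=O(1/w)$. If $i=\lfloor m/2\rfloor$, then $\max_e d_i(e)=O(1/w^2)$.*

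*Proof of the lower bounds in Theorem 3.1.* Let $P$ and $P_i$ be the laws of the learner's transcript, including its random choices, under $\lhd$ and $\lhd_i$. Let $E_i$ be the event that it outputs $\lhd_i$. For any $k$ of the indices in Lemma 3.2, we have $P_i(E_i)\ge3/4$ and $\sum_iP(E_i)\le\delta$. The binary divergence satisfies $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$. Data processing and convexity therefore give Fano's inequality in the form

$$\frac1k\sum_i \mathrm{KL}(P_i\|P)\ \ge\ \frac34\ln\frac k\delta-\ln2\ \ge\ \frac14\ln\frac k\delta.\tag{6}$$

For an adaptive learner, take only $i=\lfloor m/2\rfloor$. By the chain rule and Lemma 3.2, the left side is $O(n/w^2)$. Thus $n=\Omega(w^2\log\frac1\delta)$, and (2) supplies the other term.

For a non-adaptive learner, take all $i$ with $|i-m/2|\le\sqrt w$, so that $k\ge m^{1/4}$. If $\lhd$ is uniformly random, each queried pair occupies a uniformly random pair of positions. The left side of (6) then has expectation at most $n\binom m2^{-1}O(1/w)$. Since (6) holds for every axis, $n=\Omega(m^2w\log\frac m\delta)$. ∎

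### 3.3. Upper Bounds

The candidates far from the center can be placed at the cost of sorting. The proof is in Appendix B.

**Lemma 3.3.** *There is an integer $t=t(m)\ge m/6$ with $m-2t=\Theta(w)$, and an adaptive procedure that, with probability at least $1-m^{-2}$, finds the two lists $(a_1,\dots,a_t)$ and $(a_m,\dots,a_{m+1-t})$, in either order. It uses $O(m\log m)$ voters and asks about each pair $O(\log^2m)$ times.*

*Proof of the upper bounds in Theorem 3.1.* It suffices to treat $\delta\ge1/m$. For smaller $\delta$, take the majority output of $R=O(\log\frac1\delta/\log m)$ independent runs with error $1/m$. This fails with probability at most $(4/m)^{R/2}\le\delta$, and its cost is within the claimed bounds because $w^2\ge m$.

After applying Lemma 3.3, we fix an orientation. It remains to order $J=\{a_{t+1},\dots,a_{m-t}\}$. Let $E$ consist of the $\lceil w/10\rceil$ candidates immediately to the right of $J$. By (5), there is a constant $\sigma>0$ such that

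$$p(a_{i+1},e)-p(a_i,e)\ge\sigma/w\qquad(a_i,a_{i+1}\in J,\ e\in E).\tag{7}$$

For $\mathcal U$ this holds because $N=\Theta(m)$ and $|s|=O(\sqrt m)$.

*Non-adaptive learner.* Collect two batches, each asking every pair $\lceil Cw\log m\rceil$ times, for a large constant $C$. The first batch has enough answers to simulate Lemma 3.3. Use the second to estimate $f(x)=|E|^{-1}\sum_{e\in E}p(x,e)$ for each $x\in J$. Each estimate averages $\Omega(Cw^2\log m)$ independent answers, so all are within $\sigma/(3w)$ except with probability $m^{-2}$. By (7), sorting the estimates orders $J$. The cost is $O(m^2w\log m)$.

*Adaptive learner.* Maintain a centered interval of unplaced candidates, initially $J$. While its size $b$ exceeds $100$, do the following.

Estimate $p(x,e)$ within $\sigma b/(100w)$ for each unplaced $x$ and one fixed $e\in E$. By (7), the rank of each estimate is within $b/50$ of the candidate's rank in the interval. Hence the $\lceil b/3\rceil$ candidates with the lowest estimates include the leftmost $\lfloor b/4\rfloor$, and all of them have $\xi\le-b/10$. By (4), comparisons among them have bias $\Omega(b/w)$ toward the candidate nearer the center. Merge-sort them, deciding each comparison by majority, and place the leftmost $\lfloor b/4\rfloor$. Do the same on the right.

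This stage involves $O(b\log b)$ estimates and comparisons. With $O((w/b)^2\log\frac b\delta)$ voters for each, it fails with probability at most $\delta/b$. Once $b\le100$, finish by estimating $p(x,e)$ within $\sigma/(3w)$, with total failure probability $\delta/4$.

Each stage multiplies $b$ by at most $0.52$. The total error is therefore at most $m^{-2}+\delta/2\le\delta$, and ordering $J$ costs

$$O\Big(w^2\log\tfrac1\delta+\sum_b\frac{w^2}{b}\log b\,\log\frac b\delta\Big)=O\big(w^2\log\tfrac1\delta\big).\qquad∎$$

## 4. From One to Two Comparisons

We now allow $\mathcal D$ to be arbitrary and unknown.

**Example 4.1.** Suppose that half of the voters rank the candidates in axis order and half in the reverse order. The spread is $1/2$, and any two distinct entire votes identify the axis. Yet every single comparison is a fair coin, whatever the axis.

A second comparison removes this obstacle for every distribution.

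**Theorem 4.2.** *There is an adaptive learner, asking two comparisons per voter and knowing nothing about $\mathcal D$, that identifies the axis whenever $\gamma(\mathcal D)>0$. The expected number of voters is $O(m\log m+m/\gamma(\mathcal D))$.*

**Theorem 4.3.** *Let $c\ge1$ and $0<\gamma\le1/2$. An adaptive learner that asks $c$ comparisons per voter and has error at most $1/4$ for every distribution of spread at least $\gamma$ needs $\Omega((m\log m+m/\gamma)/c)$ voters. The same bound holds for the worst-case expected number of voters needed for identification.*

*Proof of Theorem 4.3.* Under $\mathcal U$, the probability that an interval $I$ is a prefix is a point probability of $\mathrm{Bin}(m-|I|,\frac12)$. Hence $\gamma(\mathcal U)=1/2$, and (2) gives the first term.

For the second, fix a vote $v_0$ and choose $\lhd$ uniformly among the $2^{m-2}$ axes on which it is single-peaked. Each voter holds $v_0$ with probability $1-2\gamma$. Otherwise she is *informative*, and her vote is drawn from $\mathcal U$ on $\lhd$. This distribution has spread at least $\gamma$.

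By Markov's inequality, with probability at least $3/4$ there are at most $8\gamma n$ informative voters among the first $n$. Fix their indices and the learner's random choices, all of which are independent of $\lhd$. The learner then has at most $2^{8c\gamma n}$ possible outputs. Its success probability is thus at most $\frac14+2^{8c\gamma n-(m-2)}$, which forces $8c\gamma n\ge m-3$.

Finally, stopping an identifying learner at four times its worst-case expected cost gives a learner with error at most $1/4$. ∎

### 4.1. Building a List

Two comparisons reveal whether a voter ranks a given member of a triple last. If two different members have been ranked last, the third is certainly in the middle. The difficulty is to find the triples for which this happens often. We do so by building a rough majority ranking.

Let $\eta=1/100$. Call $z$ an *anchor* if $p(z,x)\ge\eta$ for every $x$.

**Lemma 4.4.** *With $O(m\log m)$ voters we can select a candidate that is an anchor with probability at least $1/10$.*

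Call a list $y_1,\dots,y_m$ of the candidates *good* if, with $z=y_1$:

- **(A)** the candidates on each side of $z$ appear in order of increasing distance from $z$;
- **(B)** $p(y_i,y_j)\ge\eta$ whenever $i<j$ and either $i=1$ or $y_i,y_j$ are on opposite sides of $z$.

**Lemma 4.5.** *Given an anchor, we can produce a list that is good with probability $1-o(1)$, using two comparisons per voter and $O(m\log m)$ voters in expectation.*

Both lemmas hold uniformly over all $\mathcal D$ and are proved in Appendix C. A good list does not tell us which side each candidate is on.

### 4.2. From a List to a Certificate

**Lemma 4.6.** *There is a procedure, asking two comparisons per voter, that takes a list and a number $g\in(0,\eta]$ and outputs an axis only if the answers identify it. If the list is good and $g\le\gamma(\mathcal D)$, it produces an output after $O(m/g)$ voters in expectation.*

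*Proof.* A *trial* on a triple uses three voters, one per member, and asks each whether that member is last. The triple is *resolved* once two different members have been seen last. It is *easy* if each outer member is last with probability at least $g/2$. Resolving an easy triple takes at most $4/g$ trials in expectation.

We maintain a sequence, initially $(y_1,y_2)$. To *append* $x$, run trials on $x$ and the two ends of the sequence until this triple is resolved. If one of the ends is the middle, put $x$ beyond that end; otherwise the attempt fails. By induction, the sequence or its reverse is a subsequence of every axis compatible with the answers. We output it when it contains all candidates. This proves the first claim.

Assume now that the list is good and $g\le\gamma(\mathcal D)$. In *state $k$* the sequence consists of $y_1,\dots,y_k$. By (A), these form an interval $\{a_l,\dots,a_r\}$ containing $z$. A state $k<m$ is *easy* if the triple for appending $y_{k+1}$ is easy, and *hard* otherwise.

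**Claim.** In a hard state $k$, some later candidate lies on the opposite side of $z$ from $y_{k+1}$. Let $y_\nu$, $\nu=\nu(k)$, be the first one. Then $\{y_{k+1},z,y_\nu\}$ is easy, and so are all the triples used to append $y_\nu,y_{k+1},\dots,y_{\nu-1}$ in this order.

By symmetry, assume $y_{k+1}=a_{l-1}$. By (B), $p(a_r,a_{l-1})\ge\eta$, so hardness means $p(a_{l-1},a_r)<g/2$. Lemma 2.2 now gives $r<m$ and $p(a_{r+1},a_l)>g/2$. By (A), $y_\nu=a_{r+1}$, and $y_{k+1},\dots,y_{\nu-1}$ are $a_{l-1},a_{l-2},\dots$. Each triple in the claim has outer members $y_\nu$ and some $x\in\{a_l,y_{k+1},\dots,y_{\nu-1}\}$. We have $p(y_\nu,x)>g/2$ by (1) and $p(x,y_\nu)\ge\eta$ by (B). The claim follows.

**The procedure.** Put $h=\lceil120/g\rceil$. We work in *phases*. A phase consists of rounds with parameters $L=1,2,4,\dots$, and a round has three steps.

1. Choose $\tau$ uniformly from $\{0,\dots,Lh-1\}$. Spend $\tau$ trials appending candidates in list order. Let $k$ be the state reached.
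2. For $j=k+2,\dots,\min\{k+L,m\}$, run $h$ trials on $\{y_{k+1},z,y_j\}$. Select the first $j$, if any, for which $z$ is shown to be the middle.
3. If $j$ was selected, spend at most $Lh$ trials appending $y_j,y_{k+1},\dots,y_{j-1}$. If all are appended, the phase ends in state $j$. Otherwise return to state $k$.

A phase also ends on reaching state $m$. A round uses at most $9Lh$ voters.

**Analysis.** Call a round *unlucky* in either of two cases:

- Step 1 appends fewer than $L$ candidates and stops in an easy state.
- Step 1 stops in a hard state $k$ with $\nu(k)\le k+L$, but the round does not end the phase.

If Step 1 ran indefinitely, it would spend at most $4L/g$ trials in expectation in the easy states among its first $L$ states. As $\tau$ is uniform and independent of the trials, the first case has probability at most $4/(gh)\le1/30$. In the second case, Step 2 cannot select an index below $\nu(k)$. By the claim and Markov's inequality, Steps 2 and 3 each fail with probability at most $1/30$. So, given the past, a round is unlucky with probability at most $1/10$.

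Fix the history before a phase, and let $\Delta\ge1$ be the number of candidates that the phase adds. Suppose that round $L$ is not unlucky and does not end the phase. Then either Step 1 added at least $L$ candidates, or it stopped in a hard state $k$ with $\nu(k)>k+L$. In the latter case the phase cannot end before state $\nu(k)$, because $y_{k+1},\dots,y_{\nu(k)-1}$ all lie on one side of $z$. In both cases $L<m$ and $\Delta\ge L$.

Let $R_L$ be the probability that round $L$ starts. We have shown that $R_{2L}\le R_L/10$ for $L\ge m$, so the phase ends almost surely and $S=\sum_L LR_L$ is finite. Moreover, $R_{2L}\le R_L/10+\mathbb P(\Delta\ge L)$ for all $L$. Multiplying by $2L$ and summing over powers of two gives

$$S\le1+S/5+4\,\mathbb E\Delta.$$

Thus $S\le7\,\mathbb E\Delta$, and the phase uses at most $63h\,\mathbb E\Delta$ voters in expectation. The values of $\Delta$ over all phases sum to $m-2$, so the expected total is $O(m/g)$. ∎

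*Proof of Theorem 4.2.* In stage $i=0,1,\dots$, put $g_i=\eta2^{-i}/\log m$. Make $30$ independent runs of Lemmas 4.4, 4.5 and 4.6 in succession, with $g=g_i$. Abandon a run after $C2^im\log m$ voters, for a large constant $C$. Stop at the first output, which identifies the axis by Lemma 4.6.

If $g_i\le\gamma(\mathcal D)$, Markov's inequality shows that a run succeeds with probability at least $\frac1{10}(\frac34-o(1))\ge\frac1{20}$. The stage then fails with probability at most $1/4$. As the budget only doubles between stages, the expected cost is $O(2^{i}m\log m)$ for the least such $i$. This is $O(m\log m+m/\gamma(\mathcal D))$. ∎

**Corollary 4.7.** *Consider adaptive learners.*

1. *If $n$ entire votes from $\mathcal D$ identify the axis with probability at least $1/2$, then two comparisons per voter identify it after $O(m\log m+nm)$ voters in expectation.*
2. *For $\mathcal U$ and $\mathcal{RP}$, and every constant $c\ge2$, identification takes $\Theta(m\log m)$ voters in expectation.*

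*Proof.* In the first case $(1-\gamma)^n\le1/2$, so $\gamma\ge1/(2n)$. For the second, we have seen that $\gamma(\mathcal U)=1/2$. Under $\mathcal{RP}$, Lemma 2.2 and (3) show that an interval $I$ with $2\le|I|<m$ is a prefix with probability $(|I|+1)/(2m)$ if it contains an end of the axis, and $1/m$ otherwise. So $\gamma(\mathcal{RP})=1/2$ as well. Apply Theorem 4.2, and use (2) with Markov's inequality for the lower bound. ∎

## 5. Conclusion and Open Problems

We have determined the cost of learning an axis from one comparison per voter under both standard distributions, with and without adaptivity. For arbitrary distributions, two adaptive comparisons identify every axis that entire votes identify, at a rate that is optimal in the worst case for any constant number of comparisons.

Two questions remain. Is the factor $1/c$ in Theorem 4.3 attainable when $c$ grows with $m$, say for $c\le m$? And what are the optimal non-adaptive rates for two or more comparisons per voter?

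## A. Proof of Lemma 2.3

Put $\theta=(\alpha+\beta)/2$ and $\varepsilon=(\beta-\alpha)/4$. Coin $i$ is *low* if $p_i\le1/2$ and *high* otherwise. It is *uncertain* if $p_i\in[\theta,1-\theta]$. A *reading* classifies a coin as low or high by the majority of a constant number of flips. We choose this number so that a coin that is not uncertain is misread with probability at most $1/1000$. Coins $0$ and $n+1$ are simulated and are never misread.

Form the bisection tree with root $[0,n+1]$ and leaves $[i,i+1]$. Below each leaf attach an infinite path of copies of it. A node is *valid* if its left end is low and its right end is high. Every valid node has a valid child; above the leaves, the class of the midpoint determines which.

An attempt walks from the root for $T=2\lceil\log_2(m+1)\rceil$ steps. In a step, it reads the ends of the current node and its midpoint, if it has one. It moves to the parent if the node appears invalid, and to the apparently valid child otherwise.

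Let $\psi$ be the current depth minus twice the number of invalid nodes on the path from the root, including the current node. A step with no misreading increases $\psi$ by one, and any other step changes it by $\pm1$. Suppose there are at most $T/10$ misreadings. Then the walk ends with $\psi\ge0.8T$, so its depth is at least $0.8T$ and its path has at most $0.1T$ invalid nodes. The bisection tree has height at most $T/2$, so the path ends in at least $0.3T$ copies of one leaf. That leaf must be valid.

By Markov's inequality, with probability at least $0.94$ there are at most $T/20$ misreadings of coins that are not uncertain. In that event, either the walk ends at a copy of a valid leaf, or at least $T/20$ of its at most $3T$ readings concern uncertain coins.

Now choose one reading uniformly. Estimate within $\varepsilon$ the heads probabilities of its coin and of the two ends of the final node. If some estimate lies in $[\theta-\varepsilon,1-\theta+\varepsilon]$, report that coin as a tie. Otherwise, if the final node is $[i,i+1]$ and its two estimates are respectively below and above $1/2$, report a crossing.

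When the three estimates are accurate, any report is true, and a report is made whenever the chosen coin is uncertain or the final node is a copy of a valid leaf. So a report is made with probability at least $0.94/60-o(1)$, and a false one with probability at most $3m^{-11}\le m^{-10}$. ∎

## B. Omitted Proofs from Section 3

*Proof of Lemma 3.2.* For Bernoulli parameters $q,q'$, the sum of the two divergences is

$$(q-q')\Big(\ln\frac q{1-q}-\ln\frac{q'}{1-q'}\Big)\le\frac{(q-q')^2}{\min\{q(1-q),\,q'(1-q')\}}.\tag{8}$$

Only pairs meeting $\{a_i,a_{i+1}\}$ contribute. For this pair itself, (3) gives $q=1-q'=\frac12+O(|2i-m|/w)$. Its contribution is $O(1/w)$, and is $O(1/w^2)$ when $i=\lfloor m/2\rfloor$.

By reflection, it remains to consider $\{a_i,a_j\}$ and $\{a_{i+1},a_j\}$ with $j>i+1$. For both, the parameters are $q=p(a_i,a_j)$ and $q'=p(a_{i+1},a_j)$. Under $\mathcal{RP}$ they lie in $[\frac15,\frac45]$ and differ by $1/(2m)$. Each pair contributes $O(m^{-2})$, and the sum is $O(1/m)$.

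Under $\mathcal U$ we have $m/3\le N\le m$. Stirling's formula gives

$$\mathbb P(S_N=k)=\Theta\big(m^{-1/2}e^{-k^2/(2N)}\big)$$

uniformly over $|k|\le2m^{0.6}$ of the same parity as $N$.

Suppose $|s|\le m^{0.6}$. By (5), $(q-q')^2=O(m^{-1}e^{-s^2/N})$. Each of $q,q',1-q,1-q'$ is at least $\mathbb P(S_N>|s|+1)$. Summing over $|s|+1<k\le|s|+\sqrt m$ and using $(|s|+\sqrt m)^2\le1.2s^2+6m$ shows that this tail is $\Omega(e^{-0.6s^2/N})$. By (8), the pair contributes $O(m^{-1}e^{-0.4s^2/m})$.

Suppose $|s|>m^{0.6}$. Then $|q-q'|\le e^{-\Omega(m^{0.2})}$ by Hoeffding's inequality, and $q,q'\in[2^{-m},1-2^{-m}]$. The left side of (8) is at most $2m\,e^{-\Omega(m^{0.2})}$.

Thus each of these pairs contributes $O(1/m)$. Different $j$ give different integers $s$, so their sum is $O(m^{-1/2})$. ∎

*Proof of Lemma 3.3.* Every search in this proof is $\mathrm{Search}(\frac13,\frac25)$. We will find two groups, one on each side of the center, such that each contains the outermost $t$ candidates of its side and $p(x,y)\notin[\frac13,\frac23]$ for distinct $x,y$ in the same group.

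Such a group can be sorted by insertion. Given a list $q_1,q_2,\dots$ ordered toward the center and a new candidate $x$, search the coins $p(q_i,x)$. There is no tie, and a crossing gives the place of $x$.

**Random peak.** Put $H=(m-1)/2$. By (3), $O(\log m)$ voters estimate $|\xi(x)+\xi(y)|$ within $m/100$. Fix any $x_0$, and let $x_1\ne x_0$ maximize the estimate of $|\xi(x_0)+\xi(x_1)|$. The true maximum is at least $|\xi(x_0)|+H-1$, so $|\xi(x_1)|\ge H-1-m/50$. Orient the axis so that $\xi(x_1)>0$.

Estimate $\xi(x_1)$ by $H$. For every other $x$, estimate $|\xi(x)+\xi(x_1)|$ and subtract $H$. Since $\xi(x)+H\ge0$, the result is within $1+3m/100\le m/25$ of $\xi(x)$.

The groups are the candidates with estimate at least $m/4$ and those with estimate at most $-m/4$. Their members have $|\xi|\ge0.21m$, so $|p(x,y)-\frac12|\ge0.21$ within a group. They contain every candidate with $|\xi|\ge0.29m$, so we can take $t=\lfloor m/5\rfloor$.

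**Uniform.** Let the *depth* of $a_i$ be $\min\{i,m+1-i\}$, and let $u(x)$ be the square root of the depth of $x$. Put $\mu(x,y)=\min\{p(x,y),p(y,x)\}$. By (3) and Hoeffding's inequality, $\mu=\mathbb P(S_N>|s|)\le e^{-s^2/(2N)}$. We need three facts.

(i) *For all distinct $x,y$, $\mu(x,y)\le e^{-(u(x)-u(y))^2/2}$.* For $a_i,a_j$ with $i<j$, put $j'=m+1-j$. Then $s=i-j'$ and $N=i+j'-1$, so $s^2/N\ge(\sqrt i-\sqrt{j'})^2$. On opposite sides, $i$ and $j'$ are the two depths. On the same side, both depths lie between $i$ and $j'$, inclusive.

(ii) *There is a constant $\kappa\in(0,\frac12]$ such that $\mu(x,y)\ge\kappa$ whenever $x,y$ are on opposite sides and $|u(x)-u(y)|\le9$.* Here $|s|\le9\sqrt{2(N+1)}$. The central limit theorem handles large $N$. The finitely many remaining cases have positive probability because $|s|<N$.

(iii) *There is a constant $K$ such that $\mu(x,y)\le\kappa/2$ whenever $x,y$ are on the same side and $|\xi(x)|,|\xi(y)|\ge K\sqrt m$.* Indeed, $\mu\le e^{-2K^2}$.

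First we sort approximately by depth. Maintain *pivots* $q_1,q_2,\dots$ of strictly increasing depth, initially none. For each candidate $x$, search the coins $p(q_i,x)$. A crossing gives a place where $x$ can be inserted with depths still strictly increasing; insert it and make it its own pivot. A tie at $i$ gives $|u(x)-u(q_i)|<2$ by (i); make $q_i$ the pivot of $x$.

List all candidates as $x_1,\dots,x_m$ in the order of their pivots. Replacing each $u(x)$ by the value of its pivot changes every order statistic by at most $2$. The $k$-th smallest depth is $\lceil k/2\rceil$, so

$$\big|u(x_k)-\sqrt{\lceil k/2\rceil}\big|\le4.$$

Consequently $|u(x_k)-u(x_{k+1})|\le9$, and the depth of $x_k$ is within $6\sqrt m$ of $k/2$.

Put $k_0=\lfloor m-2(K+6)\sqrt m\rfloor$. All of $x_1,\dots,x_{k_0}$ have $|\xi|\ge K\sqrt m$. By (ii) and (iii), estimating $p(x_k,x_{k+1})$ within $\kappa/5$ tells us, for each $k<k_0$, whether these two candidates are on the same side. This splits $x_1,\dots,x_{k_0}$ into the two sides, and $\mu\le1/4$ within each. Every remaining candidate has depth greater than $m/2-(K+12)\sqrt m$, so we can take $t=\lfloor m/2-(K+13)\sqrt m\rfloor$.

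**Cost.** Both procedures perform $O(m)$ searches and $O(m)$ constant-precision estimates, and each pair occurs in $O(1)$ of them. The numbers of attempts are dominated by independent geometric variables of constant mean. Hence, except with probability $O(m^{-3})$, there are $O(m)$ attempts in total, each search makes $O(\log m)$ attempts, and no report or estimate is wrong. We abort if these limits on attempts are exceeded. ∎

## C. Omitted Proofs from Section 4

*Proof of Lemma 4.4.* We use the standard guarantee for multiplicative weights (Freund & Schapire, 1999). For any gain vectors $G_1,\dots,G_T\in[0,1]^m$, the algorithm chooses each distribution $\pi_i$ from $G_1,\dots,G_{i-1}$ so that

$$\max_x\sum_iG_i(x)\le\sum_i\langle\pi_i,G_i\rangle+O\big(\sqrt{T\log m}+\log m\big).$$

Choose $T=O(\log m)$ so that the last term is at most $T/100$. In round $i$, draw $z_i$ from $\pi_i$ and put $G_i(z_i)=1/2$. For each other $x$, let $G_i(x)$ indicate whether a fresh voter prefers $x$ to $z_i$. Since $p(x,y)+p(y,x)=1$, we have $\mathbb E\langle\pi_i,G_i\rangle=1/2$. Output $z=z_i$ for a uniformly random $i$. Then

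$$\mathbb E\,p(x,z)\le0.51\quad\text{for every }x.\tag{9}$$

Let $x_-$ be the leftmost candidate such that the peak is at or to the left of it with probability at least $\eta$. Define $x_+$ symmetrically. Then $x_-$ is not to the right of $x_+$, and all candidates from $x_-$ to $x_+$ are anchors. If $y\lhd x_-$ and $x_+\lhd y'$, then $p(x_-,y)\ge0.99$ and $p(x_+,y')\ge0.99$. By (1), also

$$p(x_+,y)+p(x_-,y')\ge p(y',y)+p(y,y')=1.$$

Let $\lambda=\mathbb P(z\lhd x_-)$ and $\lambda'=\mathbb P(x_+\lhd z)$. By (9), both are at most $0.52$. If $\lambda+\lambda'\ge0.9$, both are at least $0.38$. Adding (9) for $x_-$ and $x_+$ then gives

$$1.02\ge0.99(\lambda+\lambda')+\min\{\lambda,\lambda'\}>1.27,$$

a contradiction. So $z$ is an anchor with probability at least $1/10$. ∎

*Proof of Lemma 4.5.* Sides and distances refer to the anchor $z$.

**A comparator.** Given distinct $x,y\ne z$, choose one of them uniformly and ask a fresh voter whether it is last in $\{x,y,z\}$. Repeat until the answer is yes, and declare the other of $x,y$ the winner. One of $x,y$ is last with probability at least $p(z,x)\ge\eta$, so this takes at most $2/\eta$ voters in expectation.

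Let $\rho(x,y)=1-\rho(y,x)$ be the probability that $x$ wins. On the same side, the nearer candidate always wins. On opposite sides, $\rho(x,y)=p(x,y)$. We use three properties.

- **(O)** If $0<\rho(x,y)<1$, then $x$ and $y$ are on opposite sides.
- **(M)** If $x,x'$ are on the same side and $x$ is nearer, then $\rho(x,y)\ge\rho(x',y)$ for every other $y$.
- **(T)** If $\rho(x,y)+\rho(y,v)>1$, then $\rho(x,v)\ge\min\{\rho(x,y),\rho(y,v)\}$.

Property (O) is immediate, and (M) follows from (1). For (T), both summands are positive. If $x,y$ share a side, then $x$ is nearer, and (M) gives $\rho(x,v)\ge\rho(y,v)$. If $y,v$ share a side, then $y$ is nearer, and (M) gives $\rho(x,v)\ge\rho(x,y)$. Otherwise $x,v$ share a side. If $v$ were nearer, (M) would give $\rho(v,y)\ge\rho(x,y)$, contrary to the hypothesis. So $\rho(x,v)=1$.

**The invariant.** We insert the candidates other than $z$ into a list one at a time, keeping $\rho(v,v')\ge1/3$ whenever $v$ precedes $v'$. Putting $z$ in front of the final list makes it good. The list is cut into consecutive *blocks*, and within a block we know which pairs are on the same side. In checking the invariant, we assume that all reports and estimates are correct.

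To insert $x$ into $v_1,\dots,v_n$, run $\mathrm{Search}(\frac14,\frac13)$ on the coins $\rho(x,v_i)$.

**Case 1: a crossing at $i$.** Then $\rho(v_i,x)>2/3$ and $\rho(x,v_{i+1})>2/3$, whenever these candidates exist. Insert $x$ between them. The invariant holds by (T). Make $x$ a block of its own, splitting an existing block if necessary.

**Case 2: a tie with a candidate $y$.** By (O), $x$ and $y$ are on opposite sides. Let $B$ be the block of $y$. We first enlarge $B$.

Let $v$ be the candidate immediately after $B$, if there is one. Estimate $\rho(x,v)$ and $\rho(y,v)$ within $0.04$. If either estimate lies in $[0.1,0.9]$, then (O) gives the side of $v$ relative to $B$. Merge the block of $v$ into $B$ and repeat.

Otherwise, both true values lie outside $[0.15,0.85]$. The invariant gives $\rho(y,v)>0.85$. If $\rho(v,x)>0.85$, then (T) would give $\rho(y,x)>0.85$, contradicting the tie. Thus $\rho(x,v)>0.85$, and (T) gives $\rho(x,v')\ge1/3$ for every $v'$ after $B$. Enlarge $B$ at its other end in the same way, so that $\rho(v',x)\ge1/3$ for every $v'$ before $B$.

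It remains to place $x$ within $B$. We know which members of $B$ are on its side, and the comparator is exact on them. Ordinary binary search finds its predecessor $x^-$ and successor $x^+$ among them. By (M), the invariant holds between $x$ and the members of $B$ up to $x^-$ or from $x^+$ onward, wherever we place $x$ between $x^-$ and $x^+$. If either is missing, use the corresponding boundary of $B$ instead.

Let $b_1,\dots,b_k$ be the members of $B$ in between. They are all on the side opposite to $x$, so $\rho(x,b_i)$ is nondecreasing in $i$ by (M). Run $\mathrm{Search}(\frac13,\frac25)$ on these coins. Whether it reports a tie or a crossing at $i$, we have $\rho(b_j,x)\ge1/3$ for $j\le i$ and $\rho(x,b_j)\ge1/3$ for $j>i$. Insert $x$ after the first $i$ of them, and add it to $B$.

**Cost.** Each insertion increases the number of blocks by at most two, so there are at most $2m$ merges in total. We therefore perform $O(m)$ searches, ordinary binary searches and estimates. Each takes $O(\log m)$ comparator calls in expectation, so the expected number of voters is $O(m\log m)$. The expected number of attempts and estimates is $O(m)$, so the probability of any false report or inaccurate estimate is $O(m^{-9})$. ∎
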